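# A short proof of the maximum loss formula for robust model-based sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract** Welsh and Wiens (2013) choose a survey sample to minimise a loss which has been maximised over departures from an assumed mean, variance function and correlation structure. Their main theorem expresses this maximum through one eigenvalue and two traces. We give a short, self-contained proof. The loss is a sum of second moments of error contrasts, and a single covariance matrix is least favourable for all of these contrasts, so it suffices to sum one scalar inequality. No expansion of the regression estimator and no lemma on monotone functions of matrices is required. We also shorten the proofs that the loss is bounded and that the eigenvalue can be computed from a smaller matrix, and correct the stated relation between the loss and the prediction mean squared error.

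**Keywords** Error contrast · Finite population · Least favourable covariance · Minimax · Smearing

## 1 Introduction

Suppose that the total $T=\sum_{k=1}^N Y_k$ of a survey variable is to be predicted from $n$ of the $N$ units of a population, with the help of auxiliary values $\mathbf x_1,\ldots,\mathbf x_N$ known in advance. A sample which is best under one regression model can be poor under a nearby model. Welsh and Wiens (2013), henceforth WW, therefore judge a sample by its largest loss over a neighbourhood of a working model. Their main result, Theorem 2 of that paper, evaluates this maximum, and so makes a numerical search for the best sample feasible. Our purpose is to prove that result more simply.

The idea can be seen when the working model has constant mean and variance and the response is not transformed. The loss is then proportional to

$$\sum_{i\text{ unsampled}}\ \sum_{j\text{ sampled}}\mathrm E(Y_i-Y_j)^2 .$$

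Two observations determine its maximum.

1. Within the neighbourhood, the variance of $Y_i-Y_j$ is largest when the responses are uncorrelated and as variable as is allowed. This one choice serves for every pair $(i,j)$.
2. The differences are unchanged when a constant is added to all responses. Requiring the error in the mean function to sum to zero therefore does not reduce the largest possible bias.

In general the differences are replaced by other *error contrasts*, that is, linear forms which vanish on the column space of the regressors. The notion is familiar from variance component estimation (Patterson and Thompson 1971). Both observations carry over to such forms.

The only earlier proof of the formula known to us is that of WW. It treats the correlations by a lemma on monotone functions of covariance matrices, a version of which appears in Wiens and Zhou (2008) and which is studied systematically by Wiens (2024). Zhai and Wiens (2015) develop robust designs for stratified sampling. Wiens (2025) and Hu and Wiens (2026) obtain similar formulas for other losses, using the same lemma and an orthonormal basis for the orthogonal complement of the regressors. We retain two ingredients from this literature. One is WW's choice of an eigenvector as the least favourable mean. The other is the standard one-line bound on an eigenvalue by an induced norm, in the form given by Wiens (2024). Both are verified where they are used.

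Section 2 describes the model and the loss. The theorem is stated in Sect. 3, where the two proofs are also compared. Section 4 concerns the size and computation of the maximum. In Sect. 5 we show that an inequality asserted in WW's Theorem 1 is false as printed, and replace it; the main theorem does not depend on that inequality. All proofs are in the Appendix.

## 2 The model, its neighbourhood and the loss

Label the sampled units $1,\ldots,n$, where $n<N$; a census has zero loss. Throughout, $j$ runs over $1,\ldots,n$, $i$ over $n+1,\ldots,N$, and $k$ over all units. We take the $\mathbf x_k$ to be distinct, as is implicit in Sect. 3 of WW, and treat ties in Remark 3.

Let $\gamma$ be a known monotone transformation, and let $\boldsymbol\delta$ have elements $\delta_k=\gamma^{-1}(Y_k)$. In the working model the $\delta_k$ are independent, with means $\mathbf z_k^T\boldsymbol\theta$ and variances $\sigma_\varepsilon^2w_k^2$. Here $\mathbf z_k=\mathbf z(\mathbf x_k)\in\mathbb R^p$ and $w_k=g_0^{1/2}(\mathbf x_k)>0$ are known. Write $\mathbf Z$ for the $N\times p$ matrix with rows $\mathbf z_k^T$, and put $\mathbf G_0=\operatorname{diag}(w_1^2,\ldots,w_N^2)$. Subscripts $n$ and $N-n$ indicate sampled and unsampled parts. We assume that $\mathbf Z_n$ has rank $p$, so that the working model can be fitted.

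The models in the neighbourhood enter the loss only through their moments

$$\mathrm E(\boldsymbol\delta)=\mathbf Z\boldsymbol\theta+\mathbf f,\qquad \mathrm{COV}(\boldsymbol\delta)=\sigma_\varepsilon^2\mathbf G+\mathbf H. \tag{1}$$

The vector $\mathbf f$ has elements $f(\mathbf x_k)$, the matrix $\mathbf G$ is diagonal with elements $g(\mathbf x_k)$, and $\mathbf H$ allows for dependence. They range over all choices satisfying

$$\mathbf Z^T\mathbf f=\mathbf 0,\qquad \mathbf f^T\mathbf f\le\tau_f^2, \tag{2a}$$

$$0<g(\mathbf x_k)\le(1+\tau_g^2)w_k^2\quad\text{for all }k, \tag{2b}$$

$$\mathbf H\text{ positive semidefinite},\qquad \|\mathbf H\|\le\tau_h^2. \tag{2c}$$

The constants $\tau_f,\tau_g,\tau_h$ are positive. The matrix norm is induced by an arbitrary vector norm, also written $\|\cdot\|$. See Remark 2 for the scaling in (2c).

For any $\mathbf y\in\mathbb R^N$, the weighted least squares fit to its sampled part and the resulting residuals are

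$$\hat{\boldsymbol\theta}(\mathbf y)=\mathbf B^{-1}\mathbf Z_n^T\mathbf G_{0,n}^{-1}\mathbf y_n,\qquad e_k(\mathbf y)=y_k-\mathbf z_k^T\hat{\boldsymbol\theta}(\mathbf y), \tag{3}$$

where $\mathbf B=\mathbf Z_n^T\mathbf G_{0,n}^{-1}\mathbf Z_n$. Evaluating these at $\mathbf y=\boldsymbol\delta$ and applying the smearing method of Duan (1983) gives WW's predictor

$$\hat T=\sum_jY_j+n^{-1}\sum_{i,j}\gamma\big(\mathbf z_i^T\hat{\boldsymbol\theta}+w_ie_j/w_j\big). \tag{4}$$

Residuals are linear in $\mathbf y$, so we may define vectors $\mathbf a_{ij}$ by

$$\mathbf a_{ij}^T\mathbf y=e_i(\mathbf y)-w_ie_j(\mathbf y)/w_j. \tag{5}$$

Thus $\mathbf a_{ij}^T\boldsymbol\delta$ is the error made when the argument of $\gamma$ in (4) is used to predict $\delta_i$. With $\kappa=\tau_f^2+\sigma_\varepsilon^2(1+\tau_g^2)+\tau_h^2$, the loss defined at (16) of WW is

$$\mathcal L_N=\frac1{\kappa nN}\sum_{i,j}\mathrm E\big(\mathbf a_{ij}^T\boldsymbol\delta\big)^2. \tag{6}$$

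We denote its maximum subject to (2a)–(2c) by $\mathcal R_N$.

## 3 The maximum loss

WW express their result in terms of $\mathbf M=\mathbf V^T\mathbf U\mathbf V$, where

$$\mathbf U=\frac1N\begin{pmatrix}n^{-1}\operatorname{tr}(\mathbf G_{0,N-n})\mathbf I_n&-n^{-1}\mathbf 1_n\mathbf 1_{N-n}^T\mathbf G_{0,N-n}^{1/2}\\ -n^{-1}\mathbf G_{0,N-n}^{1/2}\mathbf 1_{N-n}\mathbf 1_n^T&\mathbf I_{N-n}\end{pmatrix},$$

$$\mathbf V=\begin{pmatrix}\mathbf G_{0,n}^{-1/2}\big(\mathbf I_n-\mathbf Z_n\mathbf B^{-1}\mathbf Z_n^T\mathbf G_{0,n}^{-1}\big)&\mathbf 0\\ -\mathbf Z_{N-n}\mathbf B^{-1}\mathbf Z_n^T\mathbf G_{0,n}^{-1}&\mathbf I_{N-n}\end{pmatrix}.$$

We write $\mathrm{ch}_{\max}$ for the largest eigenvalue.

**Theorem 1** (WW, Theorem 2) *Put $r=\tau_f^2/\kappa$ and $s=\sigma_\varepsilon^2(1+\tau_g^2)/\kappa$. The maximum of* (6) *subject to* (2a)–(2c) *is attained, and equals*

$$\mathcal R_N=r\,\mathrm{ch}_{\max}(\mathbf M)+s\operatorname{tr}(\mathbf G_0\mathbf M)+(1-r-s)\operatorname{tr}(\mathbf M). \tag{7}$$

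*Remark 1* The original proof expands $\hat{\boldsymbol\theta}-\boldsymbol\theta$ into three components, substitutes these into the residuals, and reassembles the result as a partitioned matrix acting on the model errors. It then converts the loss to a trace and applies the monotonicity lemma. Three verifications are left to the reader: that $\mathbf U$ represents the loss, that $\mathbf Z^T\mathbf M=\mathbf 0$, and that $\operatorname{tr}(\mathbf H\mathbf M)$ is monotone in $\mathbf H$.

Here the scalar inequality (12) takes the place of the expansion, the substitution, the reassembly and the lemma. The orthogonality follows because an exact fit has no residuals. The matrices $\mathbf U$ and $\mathbf V$ are used only once, to identify the answer with WW's expression. None of their regularity conditions (C1)–(C4) is assumed.

*Remark 2* Display (12c) of WW has $\tau_h^2/N$ where (2c) has $\tau_h^2$, but the statement and proof of their Theorem 2 both correspond to (2c). Our proof works for any bound on $\|\mathbf H\|$. For the bound $\tau_h^2/N$, with $\kappa$ unchanged, it gives (7) with the last term divided by $N$.

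*Remark 3* If some $\mathbf x_k$ coincide and departures may differ between units, Theorem 1 is unchanged. If instead $\mathbf f$ must be constant on ties, let $\boldsymbol\Pi$ be the orthogonal projector onto such vectors. Then $\mathbf f^T\mathbf M\mathbf f=\mathbf f^T\boldsymbol\Pi\mathbf M\boldsymbol\Pi\mathbf f$ and $\boldsymbol\Pi\mathbf Z=\mathbf Z$. Eigenvectors of $\boldsymbol\Pi\mathbf M\boldsymbol\Pi$ with nonzero eigenvalue are constant on ties, so the same proof gives (7) with $\mathrm{ch}_{\max}(\boldsymbol\Pi\mathbf M\boldsymbol\Pi)$ in the first term.

## 4 Bounding and computing the maximum loss

WW show that the loss is $O(1)$ by a separate argument, based on a convergence rate for $\hat{\boldsymbol\theta}$ (their Lemma 2). This can be avoided, because the middle term of (7) has a closed form and controls the other two.

**Corollary 1** *We have*

$$\operatorname{tr}(\mathbf G_0\mathbf M)=\frac1N\sum_i\Big\{\Big(2-\frac pn\Big)w_i^2+\mathbf z_i^T\mathbf B^{-1}\mathbf z_i\Big\}. \tag{8}$$

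*Suppose that $0<l_g\le w_k^2\le u_g$ for all $k$, that the eigenvalues of $n^{-1}\mathbf Z_n^T\mathbf Z_n$ are at least $\alpha>0$, and that $N^{-1}\operatorname{tr}(\mathbf Z^T\mathbf Z)\le\beta$. Then*

$$\mathcal L_N\le\mathcal R_N\le u_g\max(1,l_g^{-1})\Big(2+\frac{\beta}{n\alpha}\Big).$$

Conditions (C2) and (C3) of WW supply such constants, independent of $n$ and $N$ once these are large. The loss is therefore bounded with no condition on the sampling fraction.

The eigenvalue in (7) can be found from a smaller matrix. By the definitions of $\mathbf U$ and $\mathbf V$,

$$N\mathbf M=\begin{pmatrix}\mathbf M_1&\mathbf M_2\\ \mathbf M_2^T&\mathbf I_{N-n}\end{pmatrix}$$

for an $n\times n$ matrix $\mathbf M_1$ and an $n\times(N-n)$ matrix $\mathbf M_2$.

**Lemma 1** *If $\mathbf L$ is any $n\times m$ matrix, $m\ge1$, with $\mathbf L\mathbf L^T=\mathbf M_2\mathbf M_2^T$, then*

$$\mathrm{ch}_{\max}(\mathbf M)=N^{-1}\mathrm{ch}_{\max}\begin{pmatrix}\mathbf M_1&\mathbf L\\ \mathbf L^T&\mathbf I_m\end{pmatrix}.$$

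This contains Lemma 3 of WW, which is obtained from characteristic polynomials for $m=n>p+1$.

## 5 The loss and the prediction error

Besides boundedness, Theorem 1 of WW asserts that $\mathrm E(T-\hat T)^2/(N\kappa)\le\mathcal L_N$. This cannot hold in general. Multiplying $\gamma$ by a constant, with the distribution of $\boldsymbol\delta$ held fixed, rescales the left side and leaves the right side unchanged.

The inequality also fails when $\gamma$ is the identity. Take $\mathbf z_k=1$, $w_k=1$, $\sigma_\varepsilon=1$, $\mathbf H=\mathbf 0$ and $g\equiv v\in(0,1]$. Let $f$ equal $-b(N-n)/N$ on the sample and $bn/N$ elsewhere, where $b^2n(N-n)/N\le\tau_f^2$. Then (2a)–(2c) hold and $\mathbf a_{ij}^T\boldsymbol\delta=Y_i-Y_j$. Also, $T-\hat T$ is $N-n$ times the difference between the unsampled and sampled means. Hence

$$N\kappa\mathcal L_N=(N-n)(b^2+2v),\qquad \mathrm E(T-\hat T)^2=(N-n)\{(N-n)b^2+vN/n\}. \tag{9}$$

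Under the working model itself, $b=0$ and $v=1$. The second quantity is then $N/(2n)$ times the first, so the asserted bound fails whenever $n<N/2$.

For a valid bound, let $c_{ij}$ be the slope of the chord of $\gamma$ between $\delta_i-\mathbf a_{ij}^T\boldsymbol\delta$ and $\delta_i$, taken as zero if these points coincide. Let $\Gamma^2$ be the average of the $n(N-n)$ values $c_{ij}^2$.

**Theorem 2** *If $\mathrm E(\Gamma^2)<\infty$, then*

$$\frac{\big(\mathrm E|T-\hat T|\big)^2}{N\kappa}\le(N-n)\,\mathrm E(\Gamma^2)\,\mathcal L_N.$$

*If $\gamma$ has Lipschitz constant $c$, then*

$$\frac{\mathrm E(T-\hat T)^2}{N\kappa}\le(N-n)\,c^2\mathcal L_N, \tag{10}$$

*and the factor $N-n$ in* (10) *cannot be reduced.*

The multiplier in (10) is the same for all samples of size $n$. For Lipschitz transformations, WW's designs thus do minimise an upper bound on the maximum prediction mean squared error.

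## Appendix: Derivations

*Proof of Theorem 1* By (3), the elements of $\mathbf V\mathbf y$ are the $e_j/w_j$ followed by the $e_i$. Therefore

$$nN\,\mathbf y^T\mathbf M\mathbf y=\sum_iw_i^2\sum_j\frac{e_j^2}{w_j^2}-2\sum_iw_ie_i\sum_j\frac{e_j}{w_j}+n\sum_ie_i^2=\sum_{i,j}\big(\mathbf a_{ij}^T\mathbf y\big)^2,$$

that is,

$$\mathbf M=(nN)^{-1}\sum_{i,j}\mathbf a_{ij}\mathbf a_{ij}^T. \tag{11}$$

A vector $\mathbf y=\mathbf Z\boldsymbol\phi$ is fitted exactly and has zero residuals. Thus $\mathbf Z^T\mathbf a_{ij}=\mathbf 0$ for all $i,j$, and $\mathbf Z^T\mathbf M=\mathbf 0$.

No eigenvalue of $\mathbf H$ exceeds $\tau_h^2$, since $\mathbf H\mathbf u=\mu\mathbf u$ gives $|\mu|\,\|\mathbf u\|=\|\mathbf H\mathbf u\|\le\tau_h^2\|\mathbf u\|$. So, by (1) and (2b), each $\mathbf a=\mathbf a_{ij}$ satisfies

$$\begin{aligned}\mathrm E(\mathbf a^T\boldsymbol\delta)^2&=(\mathbf a^T\mathbf f)^2+\sigma_\varepsilon^2\,\mathbf a^T\mathbf G\mathbf a+\mathbf a^T\mathbf H\mathbf a\\ &\le(\mathbf a^T\mathbf f)^2+\sigma_\varepsilon^2(1+\tau_g^2)\,\mathbf a^T\mathbf G_0\mathbf a+\tau_h^2\,\mathbf a^T\mathbf a.\end{aligned} \tag{12}$$

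The admissible choice $g=(1+\tau_g^2)g_0$, $\mathbf H=\tau_h^2\mathbf I_N$ gives equality for every $\mathbf a$. Summing and using (11),

$$\max_{g,\mathbf H}\ \kappa\mathcal L_N=\mathbf f^T\mathbf M\mathbf f+\sigma_\varepsilon^2(1+\tau_g^2)\operatorname{tr}(\mathbf G_0\mathbf M)+\tau_h^2\operatorname{tr}(\mathbf M).$$

Put $\lambda=\mathrm{ch}_{\max}(\mathbf M)$, which is positive because the last diagonal element of $\mathbf M$ is $1/N$. The first term is at most $\lambda\tau_f^2$, with equality at a corresponding eigenvector $\mathbf f$ of Euclidean length $\tau_f$. This vector satisfies (2a), since $\mathbf Z^T\mathbf f=\lambda^{-1}\mathbf Z^T\mathbf M\mathbf f=\mathbf 0$. Division by $\kappa$ gives (7). □

*Proof of Corollary 1* Let $\mathbf y$ be random with covariance matrix $\mathbf G_0$. By (3), $\mathrm{COV}(\hat{\boldsymbol\theta})=\mathbf B^{-1}$ and $\mathrm{COV}(\hat{\boldsymbol\theta},y_j)=\mathbf B^{-1}\mathbf z_j$, so $e_j$ is uncorrelated with $\hat{\boldsymbol\theta}$. Both are uncorrelated with $y_i$. Hence

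$$\mathrm{VAR}(\mathbf a_{ij}^T\mathbf y)=w_i^2+\mathbf z_i^T\mathbf B^{-1}\mathbf z_i+w_i^2\big(1-\mathbf z_j^T\mathbf B^{-1}\mathbf z_j/w_j^2\big).$$

By (11) these variances sum to $nN\operatorname{tr}(\mathbf G_0\mathbf M)$. Since $\sum_j\mathbf z_j^T\mathbf B^{-1}\mathbf z_j/w_j^2=\operatorname{tr}(\mathbf B^{-1}\mathbf B)=p$, we obtain (8).

Under the stated conditions the eigenvalues of $\mathbf B$ are at least $n\alpha/u_g$, so (8) is at most $u_g\{2+\beta/(n\alpha)\}$. By (11), $\mathbf M$ is positive semidefinite, whence

$$\mathrm{ch}_{\max}(\mathbf M)\le\operatorname{tr}(\mathbf M)\le l_g^{-1}\operatorname{tr}(\mathbf G_0\mathbf M).$$

The bound follows because (7) is a convex combination. □

*Proof of Lemma 1* Write a unit vector of $\mathbb R^{n+m}$ as $(\mathbf u^T,t\mathbf v^T)^T$, with $\mathbf v^T\mathbf v=1$, $t\ge0$ and $\mathbf u^T\mathbf u+t^2=1$. The quadratic form of the partitioned matrix at this vector is $\mathbf u^T\mathbf M_1\mathbf u+2t\,\mathbf u^T\mathbf L\mathbf v+t^2$. Its maximum over $\mathbf v$ is

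$$\mathbf u^T\mathbf M_1\mathbf u+2t\big(\mathbf u^T\mathbf L\mathbf L^T\mathbf u\big)^{1/2}+t^2.$$

The largest eigenvalue is the maximum of this expression over $(\mathbf u,t)$, and so depends on $\mathbf L$ only through $\mathbf L\mathbf L^T$. The choice $\mathbf L=\mathbf M_2$ gives the matrix $N\mathbf M$. □

*Proof of Theorem 2* By (4) and (5),

$$T-\hat T=n^{-1}\sum_{i,j}\big\{\gamma(\delta_i)-\gamma(\delta_i-\mathbf a_{ij}^T\boldsymbol\delta)\big\}=n^{-1}\sum_{i,j}c_{ij}\,\mathbf a_{ij}^T\boldsymbol\delta.$$

The Cauchy–Schwarz inequality and (11) give, for every realisation,

$$(T-\hat T)^2\le N(N-n)\,\Gamma^2\,\boldsymbol\delta^T\mathbf M\boldsymbol\delta. \tag{13}$$

By (6) and (11), $\mathrm E(\boldsymbol\delta^T\mathbf M\boldsymbol\delta)=\kappa\mathcal L_N$. For the first assertion, take square roots in (13), take expectations, and apply the Cauchy–Schwarz inequality again. For (10), use $\Gamma^2\le c^2$ in (13) and take expectations.

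Finally, in the example of Sect. 5 we have $c=1$. With $b\ne0$ fixed and $v\to0$, (9) gives $\mathrm E(T-\hat T)^2/(N\kappa\mathcal L_N)\to N-n$. □
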